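# A SHORT CONVERGENCE PROOF FOR SECOND-ORDER METHODS FOR SECULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the root of the rank-one secular equation between two consecutive poles. Melman showed that the two Bunch–Nielsen–Sorensen methods, each started on the appropriate side of this root, converge monotonically and at least as fast as Newton's method for an equivalent equation. We derive this theorem from the exact Taylor remainder of a simple fraction and Jensen's inequality. The same argument gives his results on the fixed weight and hybrid methods. As a by-product, Li's "middle way" is shown to converge, in exact arithmetic, from every point between the two poles.

*Key words and phrases.* Secular equation, rational interpolation, Newton's method, global convergence.

## 1. INTRODUCTION

The eigenvalues of a real diagonal matrix modified by a symmetric matrix of rank one are found by solving the secular equation ([4])

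$$(1)\qquad 1+\sigma\sum_{j=1}^n\frac{\zeta_j^2}{d_j-\lambda}=0 .$$

This is also the central step of divide and conquer methods for symmetric eigenproblems ([3]). We make the usual assumptions that all quantities are real, that $d_1<\dots<d_n$, that no $\zeta_j$ vanishes and that $\sigma>0$. There is then exactly one root between any two consecutive poles.

The standard methods replace the left-hand side of (1) by a rational interpolant with few poles and take its zero as the next iterate. Bunch, Nielsen and Sorensen [2] introduced such a method and proved its monotonic and quadratic convergence. Its mirror image, the fixed weight and hybrid methods, and the middle way are described by Li in [8]. Related methods appear in [9], and a general account of how to adapt a method to an equation in [12].

The work closest to ours is Melman's [10], which contains the shortest earlier analysis known to us. Its main result, Theorem 3.1, bounds each Bunch–Nielsen–Sorensen interpolant between the secular function and a function whose zero is a Newton iterate. The proof there uses three lemmas, on interpolation by powers, on linearizations of products and reciprocals, and on a differential inequality for sums of powers. It also needs the concavity of several auxiliary functions and the convergence theorem for Newton's method on concave functions.

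We keep Melman's comparison function but prove the comparison differently. The three functions involved have the same tangent line, so only their Taylor remainders need to be compared. These remainders are one and the same sum of simple fractions, except for the position of the poles, and the comparison takes a single line. The same formula then gives convergence and its order, with no appeal to the theory of Newton's method. We also prove the comparison for the whole sequence of iterates, a point that [10] leaves to a remark.

The tools are classical. The remainder formula is the resolvent identity applied twice. Bounding a sum by moving its nodes to their mean or to an endpoint is the simplest case of the moment bounds treated in [5], and Jensen's inequality takes over the role of the Cauchy–Schwarz inequality in [10].

We assume exact arithmetic and, like [10], treat only roots between two poles. We do not discuss third-order methods ([1, 11]), nor the transformation methods and the second secular equation of [10].

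The remainder formula is given in §2. The main theorem is proved in §3.1, and Theorems 3.2 and 3.3 of [10] in §3.2, all under their original numbers. In §3.3, on which nothing else depends, we treat the middle way.

## 2. PRELIMINARY RESULTS

Throughout, $I=(0,\delta)$ with $\delta>0$. One function *interpolates* another at $x$ if their values and first derivatives agree there.

**Lemma 2.1.** *Let $g(t)=\gamma+\sum_j \alpha_j/(a_j-t)$ be a finite sum with real poles $a_j\notin I$. For $x,t\in I$,*

$$(2)\qquad g(t)=g(x)+g'(x)(t-x)+(t-x)^2R_g(t),\qquad R_g(t)=\sum_j\frac{v_j}{a_j-t},$$

*where $v_j=\alpha_j/(a_j-x)^2$ is the derivative of the $j$th term at $x$.*

*Proof.* Substituting the identity $\frac1{a-t}=\frac1{a-x}+\frac{t-x}{a-x}\cdot\frac1{a-t}$ into itself gives

$$\frac1{a-t}=\frac1{a-x}+\frac{t-x}{(a-x)^2}+\frac{(t-x)^2}{(a-x)^2}\cdot\frac1{a-t}.$$

Set $a=a_j$, multiply by $\alpha_j$ and sum. $\square$

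In particular, if $g$ and $h$ are of this form and $g$ interpolates $h$ at $x$, then

$$(3)\qquad g(t)-h(t)=(t-x)^2\bigl(R_g(t)-R_h(t)\bigr).$$

We shall use this together with the evident bounds

$$(4)\qquad -\frac1t\le\frac1{a-t}\le\frac1{\delta-t}\qquad(t\in I,\ a\notin I).$$

## 3. THE SECULAR EQUATION

Fix $i$ with $1\le i<n$, and put $\lambda=d_i+\sigma t$, $\delta_j=(d_j-d_i)/\sigma$ and $\delta=\delta_{i+1}$. Equation (1) becomes the case $c=1$ of

$$(5)\qquad f(t)=c+\psi(t)+\phi(t)=0,\qquad \psi(t)=\sum_{j\le i}\frac{\zeta_j^2}{\delta_j-t},\quad \phi(t)=\sum_{j>i}\frac{\zeta_j^2}{\delta_j-t}.$$

We allow any real $c$. On $I$ we have $f'>0$, and $f$ runs from $-\infty$ to $+\infty$. Its zero in $I$ is denoted by $t^*$.

The *reflected* function

$$-f(\delta-t)=-c+\sum_j\frac{\zeta_j^2}{(\delta-\delta_j)-t}$$

is again of the form (5). Reflection exchanges the two endpoints of $I$ and the roles of $\psi$ and $\phi$. It also exchanges Newton's method for $(\delta-t)f(t)$ with Newton's method for $tf(t)$.

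*Notation.* The interpolation point is $x\in I$, and $w_j=\zeta_j^2/(\delta_j-x)^2$. Thus $\psi'(x)=\sum_{j\le i}w_j$ and $\phi'(x)=\sum_{j>i}w_j$. An interpolant carries the subscript $x$ when the point needs to be shown.

### 3.1. The BNS1 and BNS2 methods

The BNS1 method ([2]) interpolates $\psi$ at the current iterate $x$ by $p/(q-t)$, and $\phi$ by $r+s/(\delta-t)$. Its next iterate is the zero in $I$ of

$$B(t)=c+\frac p{q-t}+r+\frac s{\delta-t}.$$

The BNS2 method ([8]) is its reflection: it interpolates $\psi$ by $\bar r+\bar s/t$ and $\phi$ by $\bar p/(\bar q-t)$.

**Theorem 3.1.** *Let $t_k$ be the BNS1 iterates and $\tau_k$ the Newton iterates for $(\delta-t)f(t)$, with $t_0=\tau_0\in(0,t^*]$. Both sequences are well defined, are nondecreasing and converge to $t^*$ at least quadratically, and*

$$\tau_k\le t_k\le t^*\qquad\text{for all }k.$$

*The same holds, with monotonicity and inequalities reversed, for the BNS2 method and Newton's method for $tf(t)$, started at a common point of $[t^*,\delta)$.*

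*Proof.* By reflection, it suffices to treat BNS1.

(a) *The interpolants.* The interpolation conditions give $p,s>0$ and

$$(6)\qquad q=x+\frac{\psi(x)}{\psi'(x)}=\frac{\sum_{j\le i}w_j\delta_j}{\sum_{j\le i}w_j}\le0 .$$

Let $N(t)=r_0+s_0/(\delta-t)$ interpolate $f$ at $x$, so that $s_0>0$. Then $(\delta-t)N(t)$ is the tangent line to $(\delta-t)f(t)$ at $x$, and a zero of $N$ is the Newton iterate from $x$. For $t\in I$, the remainders of Lemma 2.1 satisfy

$$(7)\qquad \underbrace{\sum_{j\le i}\frac{w_j}{\delta_j-t}+\sum_{j>i}\frac{w_j}{\delta_j-t}}_{R_f(t)}\ \le\ \underbrace{\frac{\psi'(x)}{q-t}+\frac{\phi'(x)}{\delta-t}}_{R_B(t)}\ \le\ \underbrace{\frac{f'(x)}{\delta-t}}_{R_N(t)} .$$

Indeed, by (6) the bound on the first sum is Jensen's inequality for the concave function $a\mapsto1/(a-t)$ on $a\le0$, and the other bounds are instances of (4). Hence, by (3),

$$(8)\qquad f\le B\le N\quad\text{on }I .$$

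(b) *Convergence.* Let $x\le t^*$. The functions $B$ and $N$ are strictly increasing on $I$, equal $f(x)\le0$ at $x$, and are nonnegative at $t^*$ by (8). They therefore have unique zeros $\beta(x)$ and $\nu(x)$ in $I$, and (8) gives

$$(9)\qquad x\le\nu(x)\le\beta(x)\le t^*.$$

So both sequences are well defined, are nondecreasing and stay in $[t_0,t^*]$. For $x=t_k$ and $t=t_{k+1}$ we have $B(t)=0$, so that (3) and (4) yield

$$(10)\qquad |f(t)|=(t-x)^2\,|R_B(t)-R_f(t)|\le(t-x)^2f'(x)\Bigl(\frac1t+\frac1{\delta-t}\Bigr).$$

On $[t_0,t^*]$ the last two factors are bounded and $f'$ has a positive minimum. By the mean value theorem, there is a constant $C$ such that

$$t^*-t_{k+1}\le C(t_{k+1}-t_k)^2\le C(t^*-t_k)^2\qquad\text{for all }k.$$

The increments of a bounded monotonic sequence tend to zero. The first inequality thus proves convergence, and the second gives its order. The same argument applies to $\tau_k$, with $N$ in place of $B$.

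(c) *Comparison of the sequences.* Let $0<x<y\le t^*$. The affine function $(\delta-t)(N_x(t)-N_y(t))$ is nonpositive at $x$ and nonnegative at $y$, by (8). It is therefore nonnegative at $\nu(y)\ge y$. This means that $N_x(\nu(y))\ge0$, or $\nu(x)\le\nu(y)$. Consequently $\tau_k\le t_k$ implies

$$\tau_{k+1}=\nu(\tau_k)\le\nu(t_k)\le\beta(t_k)=t_{k+1},$$

and the theorem follows by induction. $\square$

### 3.2. Fixed weight and hybrid methods

These methods, from [8], leave some terms of $f$ unchanged. Let $K\subset\{1,\dots,n\}$ contain $i$ but not $i+1$, and write

$$f=f_K+g,\qquad f_K(t)=\sum_{j\in K}\frac{\zeta_j^2}{\delta_j-t}.$$

We define two interpolants of $f$. Each gives a method, whose next iterate is the zero of the interpolant in $I$.

**(1) The interpolant $H_K$.** This is $f_K$ plus the interpolant of $g$ of the form $r+s/(\delta-t)$. The choice $K=\{i\}$ is the fixed weight method FW1, and larger sets give the hybrid methods. Retaining the term $j=i+1$ as well would produce the same function, since that term is reproduced exactly.

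**(2) The interpolant $B_K$.** This is $f_K$ plus the BNS1 interpolant of $g$, in which $p/(q-t)$ is omitted if $g$ has no poles to the left of $I$. This modification was proposed in [10].

The FW2 method and its hybrid and modified versions are the reflections of these methods. The next two theorems therefore carry over to them, with the sides reversed and $tf(t)$ in place of $(\delta-t)f(t)$.

**Theorem 3.2.** *The methods based on $H_K$ and $B_K$ converge to $t^*$, at least quadratically, from every $t_0\in I$. From $t_1$ on, the iterates lie in $(0,t^*]$ and are nondecreasing. If $t_0\le t^*$, each iterate is at least as close to $t^*$ as the corresponding Newton iterate for $(\delta-t)f(t)$.*

*Proof.* Lemma 2.1 gives

$$R_{H_K}(t)=\sum_{j\in K}\frac{w_j}{\delta_j-t}+\sum_{j\notin K}\frac{w_j}{\delta-t}.$$

By (3) and (4), we have $f\le H_K\le N$, and $H_K$ can only decrease when $K$ is enlarged. Part (a) above did not require $0$ to be a pole, so it applies to $g$ and gives $f\le B_K\le H_K$. (If $g$ has no poles to the left of $I$, then $B_K=H_K$.) Thus

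$$(11)\qquad f\le B_K\le H_K\le N,\qquad f\le H_{K'}\le H_K\quad(K\subset K').$$

Both $H_K$ and $B_K$ increase strictly from $-\infty$ to $+\infty$ on $I$, because all their numerators are positive and both $0$ and $\delta$ are poles. Each therefore has a unique zero in $I$, which by (11) lies in $(0,t^*]$, whatever the position of $x$. Once an iterate lies in $(0,t^*]$, parts (b) and (c) apply with $H_K$ or $B_K$ in place of $B$. $\square$

**Theorem 3.3.** *Let $K\subset K'$, with $i\in K$ and $i+1\notin K'$. From any common starting point in $I$, the $k$th iterates of the methods based on $B_K$ and on $H_{K'}$ are at least as close to $t^*$ as the $k$th iterate of the method based on $H_K$.*

*Proof.* The case $k=1$ follows from (11). For the induction, repeat (c) with $H_K$ in place of $N$, and with $B_K$ or $H_{K'}$ in place of $B$. This is possible because $f_K$ cancels in the difference of two interpolants $H_K$ taken at different points, so that this difference, multiplied by $\delta-t$, is again affine. $\square$

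### 3.3. The middle way

This method, also from [8], interpolates $\psi$ by $\psi_x(t)=\bar r+\bar s/t$ and $\phi$ by $\phi_x(t)=r+s/(\delta-t)$. Since $\bar s<0<s$, the function $M_x=c+\psi_x+\phi_x$ has a unique zero in $I$, which is the next iterate.

In [10], convergence is asserted only for starting points close to the root. We have not found the global statement below in the literature, although Kahan [7] has a result in the same spirit for Newton's method applied to a difference of monotonic convex functions. Our proof uses the familiar majorization–minimization argument (see [6]).

**Theorem 3.4.** *The middle way converges to $t^*$, at least quadratically, from every $t_0\in I$.*

*Proof.* Define

$$V=\max\{-c-\psi,\ \phi\},\qquad V_x=\max\{-c-\psi_x,\ \phi_x\}.$$

By (3) and (4), $\psi_x\le\psi$ and $\phi_x\ge\phi$. Hence $V\le V_x$ on $I$, with equality at $x$. The function $V_x$ is the maximum of a strictly decreasing and a strictly increasing function, which cross at the zero of $M_x$. That zero is therefore the unique minimizer of $V_x$, and

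$$(12)\qquad V(t_{k+1})\le V_{t_k}(t_{k+1})\le V_{t_k}(t)\qquad\text{for all }t\in I .$$

Taking $t=t_k$ shows that $V(t_k)$ is nonincreasing. Since $V\to+\infty$ at both ends of $I$, the iterates stay in a compact interval $J\subset I$.

Let $x$ be the limit of a subsequence of the iterates. Then the whole sequence $V(t_k)$ tends to $V(x)=V_x(x)$. The interpolants depend continuously on the interpolation point, so passing to the limit in (12) along the subsequence gives $V_x(x)\le V_x(t)$ for all $t\in I$. Thus $x$ minimizes $V_x$, and $f(x)=M_x(x)=0$. This proves that $t_k\to t^*$.

Finally, (10) used only (3) and (4), so it holds with $M_x$ in place of $B$. Applied on $J$, it shows that the errors $e_k=|t_k-t^*|$ satisfy

$$e_{k+1}\le C(t_{k+1}-t_k)^2\le2Ce_k^2+2Ce_{k+1}^2$$

for some constant $C$. As soon as $4Ce_{k+1}\le1$, this gives $e_{k+1}\le4Ce_k^2$. $\square$
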